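\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{\LARGE \bf Field Estimation by Diffusive Swarms That Have Not Converged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the estimation of a scalar field from a swarm that first diffuses at a rate inversely proportional to the field and then switches to a homogeneous random walk. The existing method requires the swarm to be close to equilibrium at the switch. We show that this requirement can be dropped if the observer also records the swarm just before the switch. On a bounded Lipschitz domain, the mean density in any open subset, over any time interval around the switch, determines the normalized field exactly. The field need only be measurable and bounded above and away from zero, and the initial distribution may be arbitrary and unknown. On smooth domains, we prove a Lipschitz stability estimate of Bukhgeim--Klibanov type for this merely measurable principal coefficient. We deduce that fields in a ball of $H^s$, $s>0$, can be estimated from anonymous counts of $N$ agents with $L^2$ error of order $(\log N)^{-s}$. In dimension two or higher, if some ball is unobserved, this rate is optimal, even for a fully converged swarm whose agents carry labels.
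\end{abstract}

\section{INTRODUCTION}

Stochastic coverage strategies allow robots without localization or communication to distribute themselves according to a quantity that they sense \cite{MHA,EAB}. Elamvazhuthi, Adams, and Berman \cite{EAB} showed that agents with diffusivity inversely proportional to a field $F$ converge to a density proportional to $F$, and they built a mapping method on this fact. The agents run the coverage law for a preset time and then switch to a homogeneous random walk. An observer watches this second phase in a small region and uses the observability of the heat equation to recover the density at the switch, which serves as the estimate of $F$. As those authors point out, the estimate is biased when the first phase is too short, and the time required depends on the unknown field.

In this work, we ask whether the swarm has to converge at all. We keep the agents' program unchanged and only start the observer's record before the switch. We then obtain three results for measurable fields that are bounded above and away from zero. First, on a Lipschitz domain, the mean record determines the normalized field, however short the first phase is and however the agents were released. Unless they were released in equilibrium, it also determines the unnormalized field (Theorem \ref{thm:id}). Second, on a smooth domain, the field is a Lipschitz function of the density at the switch and of local data (Theorem \ref{thm:lip}). Third, on a smooth domain, counts of $N$ agents give the error $(\log N)^{-s}$ for fields in an $H^s$ ball. In dimension $n\ge2$, no estimator does better if some ball is unobserved (Theorem \ref{thm:minimax}). In that setting, waiting for convergence can improve only the constant in the error.

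Recovering a coefficient and an unknown initial state from one local record is a passive inverse problem. For the heat equation on a closed manifold, Feizmohammadi and Krupchyk \cite{FK} recover a smooth potential under geometric conditions on the observed set and genericity conditions on the spectrum and the initial state. Liu and Wu \cite{LW} treat bounded coefficients in $\mathbb R^3$ under ordering or structural conditions. Those problems have no switch, and we do not solve them. Our point is that the switch in \cite{EAB} removes the need for such conditions. Statistical results on the diffusivity of a reflected process, such as \cite{Ni,NS}, use observations throughout the domain.

The switch is useful because the second phase reveals one snapshot of the density on the whole domain. A snapshot together with a local record is the type of data used in the method of Bukhgeim and Klibanov \cite{BK}. Imanuvilov and Yamamoto proved Lipschitz stability for parabolic equations with a snapshot at an interior time \cite{IY98} and, for a zeroth-order coefficient, at the final time \cite{IY22}. See also \cite{Kl}, and \cite{YZ} for the recovery of the initial state. These works rest on parabolic Carleman estimates, which need a regular principal part. The extension in \cite{BGL} allows piecewise smooth coefficients with a known interface. Here the unknown is the principal coefficient and has no regularity. To our knowledge, neither uniqueness nor Lipschitz stability was previously available for this problem in several dimensions.

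Our approach is to expand the difference of two solutions in a Taylor series in time, and to apply a Carleman estimate for the ordinary Laplacian to each coefficient. The estimate gains a factor $\tau^{3/2}$, where $\tau$ is its large parameter. This lets us treat the time derivative as a lower-order term for about $\tau^{3/2}$ coefficients, and the remainder is then too small for the Carleman weight to matter. The use of analyticity in time for unique continuation has many precedents, notably \cite{Ta}, and it also enters \cite{IY22}. Our lower bound uses angular oscillations, as in the instability examples of Mandache \cite{Ma}. To obtain the exact exponent for trajectory data, we compare two opposite phases of one oscillation by a coupling.

\section{PROBLEM FORMULATION}

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary, and let $O\subset\Omega$ be open and nonempty. Fix $\Lambda>1$. We denote by $\mathcal F$ the set of measurable fields with $\Lambda^{-1}\le F\le\Lambda$, and we define
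\[
m=\int_\Omega F\,d\mathbf x,\qquad \bar F=F/m,\qquad \mu_F=\bar F\,d\mathbf x .
\]

We place the switch at time $0$. At time $-T$, $N$ agents are released independently with law $\nu$ on $\bar\Omega$. Each follows
\[
d\mathbf X(t)=\sqrt2\,D(\mathbf X(t),t)\,d\mathbf W+d\psi(t),
\]
where $\psi$ is the reflection term at $\partial\Omega$. In the \emph{coverage phase} $t<0$, we have $D=F^{-1/2}$. In the \emph{dispersion phase} $t\ge0$, we have $D=1$. This is the protocol of \cite{EAB}, with the unit of time fixed by the dispersion phase and the control gain absorbed into $F$. For measurable $F$, the coverage process is defined as reflected Brownian motion $\mathbf Z$ with generator $\Delta$, run on the clock $\int F(\mathbf Z_u)\,du$. The density $y$ of an agent satisfies
\begin{equation}\label{eq:model}
\partial_t y=\Delta(D^2y),\qquad \mathbf n\cdot\nabla(D^2y)=0\ \text{ on }\partial\Omega .
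\end{equation}

The observer watches $O$ during $J=(-\ell,\ell)$, where $0<\ell\le1$ is fixed and may be arbitrarily small.

\begin{definition}
A \textbf{scenario} is a triple $(F,\nu,T)$, where $F\in\mathcal F$, $\nu$ is any probability measure on $\bar\Omega$, and $2\ell\le T\le\infty$. The value $T=\infty$ means that the agents are in equilibrium, with law $\mu_F$, throughout the coverage phase. The \textbf{mean record} of a scenario is the restriction of $y$ to $O\times J$.
\end{definition}

\begin{problem}\label{pr:1}
Determine whether the mean record fixes $\bar F$ when $\nu$ and $T$ are unknown, and with what stability.
\end{problem}

A finite swarm provides only the empirical counts
\begin{equation}\label{eq:counts}
y_\omega(t)=\frac1N\sum_{i=1}^N\mathbf 1_\omega(\mathbf X^i(t)),\qquad t\in J,
\end{equation}
for finitely many disjoint cells $\omega\subset O$. For $s>0$ and $\Gamma>\|1\|_{H^s(\Omega)}$, we define
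\[
\mathcal F^s=\{F\in\mathcal F:\|F\|_{H^s(\Omega)}\le\Gamma\}.
\]
When $s<1/2$, this class contains fields with jumps.

\begin{problem}\label{pr:2}
Find the best rate in $N$ at which $\bar F$ can be estimated from \eqref{eq:counts}, uniformly over $\mathcal F^s$, and determine how it depends on $T$.
\end{problem}

\section{PRELIMINARIES}

In this section, we collect the known estimates that we use. We write $\|\cdot\|$ and $\|\cdot\|_O$ for the norms of $L^2(\Omega)$ and $L^2(O)$. Unless stated otherwise, constants $C,c>0$ depend only on $\Omega,O,\ell,\Lambda$ and, where relevant, $s,\Gamma$. They never depend on $\nu$ or $T$.

Let $\Delta_N$ be the Neumann Laplacian, defined by its form on $H^1(\Omega)$. Its domain $\mathcal D$ embeds in $H^1(\Omega)\cap H^2_{\rm loc}(\Omega)$. The operator $A=F^{-1}\Delta_N$, with the same domain, is self-adjoint and nonpositive on $L^2(F\,d\mathbf x)$, and it has compact resolvent. Its spectral gap is at least $\gamma$, the gap of $\Delta_N$ divided by $\Lambda$. Moreover, $\|e^{tA}g\|\le\Lambda\|g\|$ for $\operatorname{Re}t\ge0$.

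The Neumann form on a Lipschitz domain satisfies volume doubling and the Poincar\'e inequality, and both properties survive multiplication of the measure by $F$. Hence $e^{tA}$ has a continuous kernel $p_t$ with respect to $F\,d\mathbf x$ that obeys two-sided Gaussian bounds \cite{St,GS}. In particular, for each $t>0$,
\begin{equation}\label{eq:kernel}
C_t^{-1}\le p_t\le C_t\quad\text{on }\bar\Omega\times\bar\Omega,
\end{equation}
uniformly in $F\in\mathcal F$. For a scenario, we define
\[
v(t)=\int p_{t+T}(\cdot,\mathbf x)\,\nu(d\mathbf x),\qquad t>-T,
\]
with $v\equiv1/m$ if $T=\infty$. Then $y=Fv$ for $t\le0$, and $y(t)=e^{t\Delta_N}y(0)$ for $t\ge0$. For $t>0$, the function $Fv(t)$ is the density that the swarm would have had without the switch.

\begin{lemma}\label{lem:v}
The function $v$ is holomorphic on $\operatorname{Re}t>-T$ with values in $\mathcal D$, and $F\partial_tv=\Delta v$. We have $v(0)\ge c$. For $\operatorname{Re}t\ge-\ell$ and $k\ge0$,
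\begin{equation}\label{eq:decay}
\|\partial_t^k(v(t)-1/m)\|_\infty\le C_k\,e^{-\gamma(T+\operatorname{Re}t)} .
\end{equation}
If $\partial\Omega$ is smooth and $F\in\mathcal F^s$, then $\|y(t)\|_{H^s}\le C$ for $-\ell\le t\le0$.
\end{lemma}

\begin{proof}
We may assume that $T<\infty$. Holomorphy follows from the spectral theorem. The bound $v(0)\ge c$ follows from \eqref{eq:kernel} at time $\ell$ and the semigroup property. The function $g=v(-T+\ell/4)-1/m$ is bounded by \eqref{eq:kernel} and is orthogonal to constants in $L^2(F\,d\mathbf x)$. For $T+\operatorname{Re}t\ge\ell/2$,
\[
v(t)-1/m=e^{\ell A/4}e^{(t+T-\ell/2)A}g .
\]
The spectral gap and the boundedness of $e^{\ell A/4}:L^2\to L^\infty$ give \eqref{eq:decay} for $k=0$ on this larger half-plane. Cauchy's estimates give the other cases.

For the last claim, recall that $H^\sigma\cap L^\infty$ is an algebra for every $\sigma\ge0$. Suppose that each $\partial_t^kv$ is bounded in $H^\sigma$, where $\sigma\le s$. Then the equation $\Delta\partial_t^kv=F\partial_t^{k+1}v$ and elliptic regularity bound each of them in $H^{\sigma+2}$. We iterate from $\sigma=0$ and finally multiply by $F$.
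\end{proof}

We use the following three estimates for constant-coefficient operators.

\smallskip\noindent
\textbf{(E1)} Given an annulus $R/2<|\mathbf x-\mathbf x_0|<4R$, there is a smooth, strictly decreasing function $\varphi$ of $|\mathbf x-\mathbf x_0|$ such that
\[
\tau^{3/2}\|e^{\tau\varphi}g\|\le C\|e^{\tau\varphi}\Delta g\|
\]
for all large $\tau$ and all $g\in H^2$ with compact support in the annulus \cite{LL}.

\smallskip\noindent
\textbf{(E2)} If $\partial\Omega$ is smooth, there is a continuous function $\varphi:\bar\Omega\to[0,1]$ such that, for all large $\tau$ and all $g\in\mathcal D$,
\[
\|e^{\tau\varphi}g\|\le C\tau^{-3/2}\|e^{\tau\varphi}\Delta g\|+C\|e^{\tau\varphi}g\|_O .
\]

\noindent
\textbf{(E3)} If $\partial\Omega$ is smooth, then for $0<S\le1$ and $g\in L^2(\Omega)$,
\[
\|e^{S\Delta_N}g\|^2\le e^{C/S}\int_0^S\|e^{t\Delta_N}g\|_O^2\,dt .
\]

\noindent
Both (E2) and (E3) are consequences of the global Carleman estimate for the heat equation with Neumann conditions \cite{FI,FGGP}. For (E2), one applies it to a time-independent function and evaluates the time integrals by Laplace's method.

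We also need a standard form of the two-constants theorem.

\begin{lemma}\label{lem:two}
There is an absolute constant $\theta\in(0,1)$ with the following property. Let $g$ be holomorphic near $|t|\le2r$ with values in a Hilbert space, with $\|g\|\le M$ on this disc. Let $E=r^{-1}\int_{-r}^0\|g(t)\|\,dt$. Then $\|g(t)\|\le4M^{1-\theta}E^\theta$ for $|t|\le r$.
\end{lemma}

\begin{proof}
The primitive $r^{-1}\int_0^tg$ has norm at most $2M$ on the disc and at most $E$ on $[-r,0]$. The two-constants theorem in the disc slit along $[-r,0]$ bounds it by $(2M)^{1-\theta}E^\theta$ on $|t|\le3r/2$. Cauchy's estimate for the derivative gives the result.
\end{proof}

\section{ANALYSIS}

\subsection{Identification}

In this subsection, we prove the uniqueness asked for in Problem \ref{pr:1} (Theorem \ref{thm:id}). We compare two scenarios, indexed by $1$ and $2$, and set
\[
z=v_1-v_2,\qquad f=F_2-F_1,\qquad h=y_1(0)-y_2(0).
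\]
With $r=\ell/4$, we write $z(t)=\sum_{k\ge0}z_k(t/r)^k$. By Lemma \ref{lem:v} and Cauchy's estimates, the sequence $(z_k)$ is bounded in $H^1(\Omega)$.

First, we use the snapshot to eliminate $f$ from the equation for $z$.

\begin{lemma}\label{lem:diff}
Almost everywhere in $\Omega$, and for all $k\ge0$,
\begin{align}
|f|&\le C(|z_0|+|h|),\label{eq:f}\\
|\Delta z_k|&\le C\big((k+1)|z_{k+1}|+|z_0|+|h|\big).\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
We have $fv_2(0)=F_1z_0-h$ and $v_2(0)\ge c$, which gives \eqref{eq:f}. Subtracting the equations for $v_1$ and $v_2$ yields
\begin{equation}\label{eq:z}
F_1\partial_tz=\Delta z+f\,\partial_tv_2 .
\end{equation}
Write $\partial_tv_2=\sum_k w_k(t/r)^k$. Then
\begin{equation}\label{eq:rec}
\Delta z_k=(k+1)r^{-1}F_1z_{k+1}-fw_k .
\end{equation}
By \eqref{eq:decay} and Cauchy's estimates, $\|w_k\|_\infty\le C$ for all $k$. Hence \eqref{eq:chain} follows from \eqref{eq:f}.
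\end{proof}

The system \eqref{eq:chain} is infinite and has unbounded coefficients. The next lemma allows us to truncate it.

\begin{lemma}\label{lem:seq}
Let $0<\delta\le1/4$ and $K=\lfloor1/(2\delta)\rfloor$. Suppose that $b\ge0$ and $a_k\ge0$ satisfy
\[
a_k\le\delta\big((k+1)a_{k+1}+a_0\big)+b,\qquad k\ge0 .
\]
Then $a_0\le2^{1-K}a_K+4b$.
\end{lemma}

\begin{proof}
For $k<K$, we have $a_k\le\frac12a_{k+1}+\delta a_0+b$. Iteration gives $a_0\le2^{-K}a_K+2\delta a_0+2b$, and $2\delta\le1/2$.
\end{proof}

\begin{proposition}\label{prop:uc}
If $h=0$ in $\Omega$ and $z=0$ in $O\times(-\ell,0)$, then $z\equiv0$ and $F_1=F_2$ a.e.\ in $\Omega$.
\end{proposition}

\begin{proof}
Let $U$ be the largest open subset of $\Omega$ on which every $z_k$ vanishes a.e. It contains $O$. Suppose that $U\ne\Omega$. Since $\Omega$ is connected, it contains a point of $\partial U$. Choose $\mathbf x_0\in U$ close to that point and let $R=\operatorname{dist}(\mathbf x_0,\Omega\setminus U)$. The balls centered at $\mathbf x_0$ then satisfy
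\[
B_R\subset U,\qquad B_{2R}\not\subset U,\qquad \bar B_{4R}\subset\Omega .
\]
Let $\chi\in C_c^\infty(B_{4R})$ equal $1$ on $B_{3R}$. Each $\chi z_k$ has compact support in the annulus of (E1). Put $a_k=\|e^{\tau\varphi}\chi z_k\|$. In the rest of this proof, constants may depend on the balls, but not on $k$ or $\tau$.

The commutator $[\Delta,\chi]z_k$ vanishes in $B_{3R}$ and is bounded in $L^2$. Thus (E1) and \eqref{eq:chain} give
\[
a_k\le C\tau^{-3/2}\big((k+1)a_{k+1}+a_0\big)+Ce^{\tau\varphi(3R)} .
\]
We also have $a_k\le Ce^{\tau\varphi(R)}$. For large $\tau$, Lemma \ref{lem:seq} applies with $K\ge c\tau^{3/2}$, and so
\[
e^{\tau\varphi(2R)}\|z_0\|_{L^2(B_{2R})}\le Ce^{\tau\varphi(R)-c\tau^{3/2}}+Ce^{\tau\varphi(3R)} .
\]
Letting $\tau\to\infty$ shows that $z_0=0$ in $B_{2R}$. Then $f=0$ in $B_{2R}$ by \eqref{eq:f}, and induction in \eqref{eq:rec} shows that every $z_k$ vanishes there. This contradicts $B_{2R}\not\subset U$. Hence $U=\Omega$, and $f=0$ by \eqref{eq:f}.
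\end{proof}

The observer sees $y=Fv$ and not $v$, so it remains to identify $F$ inside $O$. We do this by continuing the record analytically to the equilibrium that the swarm never reached.

\begin{theorem}\label{thm:id}
If two scenarios have the same mean record, then $\bar F_1=\bar F_2$ a.e.\ in $\Omega$. Moreover, $F_1=F_2$ a.e., unless both swarms are in equilibrium throughout the coverage phase. If the scenarios have the same finite $T$, then $\nu_1=\nu_2$.
\end{theorem}

\begin{proof}
For $0<t<\ell$, the function $e^{t\Delta_N}h$ is real-analytic in $\Omega$ and vanishes in $O$. Hence it vanishes in $\Omega$. Since $e^{t\Delta_N}$ is injective, $h=0$.

The identity $F_1v_1=F_2v_2$ holds in $O$ for $-\ell<t<0$, and so by analyticity for all $t>-\ell$. Letting $t\to\infty$ in \eqref{eq:decay} gives $\bar F_1=\bar F_2$ in $O$. Therefore $m_1v_1=m_2v_2$ in $O$. We apply $\Delta$ to this identity and use $\Delta v_i=\partial_t(F_iv_i)$ to obtain
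\[
(m_1-m_2)\,\partial_tv_i=0\quad\text{in }O\times(-\ell,\infty),\quad i=1,2 .
\]

If $m_1=m_2$, then Proposition \ref{prop:uc} gives $F_1=F_2$ and $v_1=v_2$.

If $m_1\ne m_2$, then $v_i$ is independent of time in $O$. For $t\ge0$, expand $v_i(t)=1/m_i+\sum_je^{-\lambda_jt}\phi_j$ over the distinct positive eigenvalues $\lambda_j$ of $-A_i$. By uniqueness of Dirichlet series, each $\phi_j$ vanishes in $O$. Since $|\Delta\phi_j|\le\Lambda\lambda_j|\phi_j|$, elliptic unique continuation gives $\phi_j=0$. Thus $v_i\equiv1/m_i$, and both swarms are in equilibrium. In this case $\bar F_1-\bar F_2=h=0$.

In both cases $F_1v_1=F_2v_2$ in $\Omega$ wherever both are defined. The last claim follows because $F_iv_i(t)\,d\mathbf x\to\nu_i$ weakly as $t\downarrow-T$.
\end{proof}

\begin{remark}
The exception is necessary, since $F$ and a constant multiple of $F$ have the same equilibrium. Thus the mean record of an unconverged swarm determines the scale of the field, while that of a converged swarm does not.
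\end{remark}

\subsection{Stability}

From here on, we assume that $\partial\Omega$ is smooth. We begin with a global, quantitative version of Proposition \ref{prop:uc}. In the next lemma, $z$, $h$, and $r$ are arbitrary.

\begin{lemma}\label{lem:int}
There is $C_0\ge1$, depending only on $\Omega$ and $O$, with the following property. Let $z(t)=\sum_kz_k(t/r)^k$ be holomorphic near $|t|\le2r$ with values in $\mathcal D$. Suppose that, for some $L\ge1$ and $h\in L^2(\Omega)$,
\[
|\Delta z_k|\le L\big((k+1)|z_{k+1}|+|z_0|+|h|\big),\qquad k\ge0 .
\]
Let $M=\max_{|t|\le2r}\|z(t)\|$ and $E=r^{-1}\int_{-r}^0\|z(t)\|_O\,dt$. Then, for all $\tau\ge C_0L^2$,
\[
\|z(0)\|\le e^{-\tau}M+e^{C_0\tau}(E+\|h\|).
\]
\end{lemma}

\begin{proof}
In this proof, $C$ depends only on $\Omega$ and $O$. By Lemma \ref{lem:two} and Cauchy's estimates, $\|z_k\|\le M$ and $\|z_k\|_O\le4M^{1-\theta}E^\theta$. Let $a_k=\|e^{\tau\varphi}z_k\|$, with $\varphi$ from (E2), and let $\delta=CL\tau^{-3/2}$. For large $C_0$, we have $\delta\le1/4$ and $K=\lfloor1/(2\delta)\rfloor\ge6\tau$. By (E2), the hypothesis of Lemma \ref{lem:seq} holds with
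\[
b=Ce^\tau\big(\|h\|+M^{1-\theta}E^\theta\big).
\]
We have $a_K\le e^\tau M$ and $M^{1-\theta}E^\theta\le e^{-3\tau}M+e^{3\tau/\theta}E$. Therefore
\[
\|z_0\|\le a_0\le Ce^{-2\tau}M+Ce^{(1+3/\theta)\tau}(E+\|h\|).
\]
Increasing $C_0$ completes the proof.
\end{proof}

The quantity $M$ depends on the unknown initial laws. To control it, we need an auxiliary observability inequality for measurable $F$. In one dimension it is known from \cite{AE}. We derive it from Lemma \ref{lem:int} by Miller's telescoping argument \cite{Mi}.

\begin{lemma}\label{lem:obs}
For $0<S\le1$, $F\in\mathcal F$, and $g\in L^2(\Omega)$,
\[
\|e^{SA}g\|\le C_S\int_0^S\|e^{tA}g\|_O\,dt .
\]
\end{lemma}

\begin{proof}
Define $q\in(0,1)$ by $q^{-2}=1+1/(2C_0+2)$, and put
\[
t_j=Sq^j,\qquad r_j=\tfrac12(t_j-t_{j+1}),\qquad \tau_j=\tau_0q^{-2j}.
\]
Take $\tau_0$ so large that $\tau_j\ge C_0(\Lambda/r_j)^2$, $e^{\tau_j/2}\ge\Lambda$, and $e^{\tau_j}\ge1/r_j$ for all $j$. Let $x_j=\|e^{t_jA}g\|$. Lemma \ref{lem:int} applies to $z(t)=e^{(t_j+t)A}g$ with $r=r_j$, $L=\Lambda/r_j$, $h=0$, and $M\le\Lambda x_{j+1}$. It gives
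\[
x_j\le e^{-\tau_j/2}x_{j+1}+e^{(C_0+1)\tau_j}\int_{t_{j+1}}^{t_j}\|e^{tA}g\|_O\,dt .
\]
Multiply by $e^{-(C_0+1)\tau_j}$ and sum over $j\ge0$. The sum telescopes because $(C_0+\frac32)\tau_j=(C_0+1)\tau_{j+1}$, and the remainder tends to zero because $(x_j)$ is bounded. The result follows with $C_S=e^{(C_0+1)\tau_0}$.
\end{proof}

We now return to the notation for two scenarios. The following theorem assumes no regularity of the fields.

\begin{theorem}\label{thm:lip}
Let $\partial\Omega$ be smooth. Any two scenarios satisfy
\begin{align*}
\|F_1-F_2\|\le{}&C\|y_1(0)-y_2(0)\|\\
&+C\|v_1-v_2\|_{L^2(O\times(-\ell,0))} .
\end{align*}
\end{theorem}

\begin{proof}
Let $\kappa=\|z\|_{L^2(O\times(-\ell,0))}$. For $|t|<\ell$, we apply Duhamel's formula to \eqref{eq:z} along the segment from $-\ell$ to $t$. By \eqref{eq:decay}, this gives
\[
z(t)=e^{(t+\ell)A_1}z(-\ell)+\zeta(t),\qquad\|\zeta(t)\|\le C\|f\| .
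\]
Lemma \ref{lem:obs} with $S=\ell/2$ then yields
\[
\|e^{\ell A_1/2}z(-\ell)\|\le C(\kappa+\|f\|).
\]
The disc $|t|\le2r=\ell/2$ lies in $\operatorname{Re}t\ge-\ell/2$. Hence $M=\max_{|t|\le2r}\|z(t)\|\le C(\kappa+\|f\|)$. By Lemmas \ref{lem:diff} and \ref{lem:int}, for all large $\tau$,
\[
\|f\|\le Ce^{-\tau}(\kappa+\|f\|)+Ce^{C_0\tau}(\kappa+\|h\|).
\]
Fix $\tau$ so that $Ce^{-\tau}\le1/2$, and absorb $\|f\|$.
\end{proof}

Next, we bound the error in terms of the mean record alone, which completes the solution of Problem \ref{pr:1}.

\begin{theorem}\label{thm:log}
Let $\partial\Omega$ be smooth and $s>0$. If two scenarios have $F_1,F_2\in\mathcal F^s$ and $\|y_1-y_2\|_{L^2(O\times J)}\le\varepsilon\le1/2$, where $\varepsilon>0$, then
\[
\|\bar F_1-\bar F_2\|\le C|\log\varepsilon|^{-s}.
\]
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is small.

\emph{Step 1: the snapshot.} This step is a standard frequency argument; compare \cite{BP}. For $\lambda\ge1/\ell$, let $\Pi$ be the spectral projection of $-\Delta_N$ onto $[0,\lambda^2]$. By (E3) with $S=1/\lambda$,
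\[
\|\Pi h\|\le e^{\lambda}\|e^{\Delta_N/\lambda}h\|\le e^{C\lambda}\varepsilon .
\]
For $0\le\sigma\le1$, the space $H^\sigma$ is the domain of $(-\Delta_N)^{\sigma/2}$, so $\|h-\Pi h\|\le C\lambda^{-\sigma}\|h\|_{H^\sigma}$. If $s\le1$, we take $\sigma=s$. If $s>1$, we take $\sigma=1$ and use interpolation and Young's inequality:
\[
C\lambda^{-1}\|h\|_{H^1}\le\tfrac12\|h\|+C'\lambda^{-s}\|h\|_{H^s}.
\]
Since $\|h\|_{H^s}\le C$ by Lemma \ref{lem:v}, both cases give $\|h\|\le C\lambda^{-s}+2e^{C\lambda}\varepsilon$. Taking $\lambda=|\log\varepsilon|/(2C)$, we get
\begin{equation}\label{eq:h}
\|h\|\le C|\log\varepsilon|^{-s}.
\end{equation}

\emph{Step 2: the field in $O$.} The $L^2(O)$-valued function $g=F_1v_1-F_2v_2$ is bounded and holomorphic on $\operatorname{Re}t>-\ell$. By Lemma \ref{lem:two}, $\|g\|_O\le C\varepsilon^\theta$ on $|t|\le r$. In the right half-plane, the harmonic measure of the segment $[-ir,ir]$ at a real point $t\ge r$ is $\frac2\pi\arctan(r/t)\ge r/(2t)$. The two-constants theorem and \eqref{eq:decay} therefore give
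\[
\|\bar F_1-\bar F_2\|_O\le C\varepsilon^{\theta r/(2t)}+Ce^{-\gamma t}.
\]
With $t=|\log\varepsilon|^{1/2}$, the right side is at most $C\eta$, where $\eta=\exp(-c|\log\varepsilon|^{1/2})\ge\varepsilon$. Since $m_iv_i=y_i/\bar F_i$ for $t<0$, it follows that
\begin{equation}\label{eq:mv}
\|m_1v_1-m_2v_2\|_{L^2(O\times(-\ell,0))}\le C\eta .
\end{equation}

\emph{Step 3: the scale.} We claim that
\begin{equation}\label{eq:claim}
\|\bar F_1-\bar F_2\|\le C(\|h\|+\eta^{1/3}).
\end{equation}
If $|m_1-m_2|\le\eta^{1/3}$, this follows from \eqref{eq:mv} and Theorem \ref{thm:lip}. Suppose that $|m_1-m_2|>\eta^{1/3}$, and let $\{i,j\}=\{1,2\}$. For $t<0$,
\[
(m_i-m_j)\partial_ty_i=\Delta(m_iv_i-m_jv_j)-m_j\partial_t(y_i-y_j).
\]
Fix a ball $O'\Subset O$ and a function $\chi\in C_c^\infty(O\times(-\ell,0))$ that equals $1$ on $O'\times(-3\ell/4,-\ell/4)$. We test the last identity with $\chi^2\partial_tv_i$. By Lemma \ref{lem:v}, the Laplacian and the time derivative of this test function are bounded in $L^2$. Integration by parts and \eqref{eq:mv} give
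\[
|m_i-m_j|\iint\chi^2F_i|\partial_tv_i|^2\,d\mathbf x\,dt\le C\eta .
\]
Lemma \ref{lem:obs}, applied to $\partial_tv_i$ with the set $O'$, now gives $\|A_iv_i(0)\|\le C\eta^{1/3}$. By the spectral gap, $\|y_i(0)-\bar F_i\|\le C\eta^{1/3}$ for $i=1,2$. This proves \eqref{eq:claim}.

Finally, $\eta^{1/3}\le C|\log\varepsilon|^{-s}$, so the theorem follows from \eqref{eq:h} and \eqref{eq:claim}.
\end{proof}

\subsection{Finite Swarms}

In this subsection, we address Problem \ref{pr:2}. For the lower bound, we give the observer more information than \eqref{eq:counts}. The \emph{visible path} of an agent is the process on $J$ that equals $\mathbf X(t)$ when $\mathbf X(t)\in O$, and equals a fixed symbol $\dagger$ otherwise. The list of the $N$ visible paths determines all counts in $O$.

Assume for now that $n\ge2$ and $\Omega\setminus\bar O\ne\emptyset$. Choose concentric balls $B_R,B_{2R},B_{3R}$ with $\bar B_{3R}\subset\Omega\setminus\bar O$. Write points relative to their center as $(\rho e^{i\alpha},\mathbf x')\in\mathbb C\times\mathbb R^{n-2}$. Let $\chi=\chi(\rho,\mathbf x')$ be smooth and nonzero, with compact support in $B_R\setminus\{\rho=0\}$. For integers $\lambda\ge2$, define
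\begin{equation}\label{eq:pm}
F_\pm=1\pm\lambda^{-s}\chi\cos(\lambda\alpha).
\end{equation}
We scale $\chi$ so that $F_\pm\in\mathcal F^s$ for all $\lambda$. Both fields have integral $|\Omega|$, and
\begin{equation}\label{eq:sep}
\|\bar F_+-\bar F_-\|=c\lambda^{-s}.
\end{equation}

\begin{lemma}\label{lem:tv}
Let $\nu$ be supported in $\bar\Omega\setminus\bar B_{3R}$, and let $2\ell\le T\le\infty$. The laws of the visible path in the scenarios $(F_+,\nu,T)$ and $(F_-,\nu,T)$ differ by at most $Ce^{-c\lambda}$ in total variation.
\end{lemma}

\begin{proof}
We call an \emph{excursion} a part of the path from a hitting time of $\bar B_{2R}$ to the next exit from $B_{3R}$. The agent is invisible during excursions. Between them it is a reflected Brownian motion with generator $\Delta$, for either sign.

\emph{Step 1: one excursion.} The set $\{\rho=0\}$ is polar in $\Omega$, so excursions start off this set almost surely. Fix a starting time $t_0$ and such a starting point on $\partial B_{2R}$. We show that the joint laws of the exit point and the exit time, for the two signs, differ by at most $Ce^{-c\lambda}$.

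The excursion is a time change of a Brownian motion $(\mathbf Z_u)_{0\le u\le u_3}$ with generator $\Delta$, where $u_3$ is the exit time from $B_{3R}$. The physical time $t(u)$ starts at $t_0$. It satisfies $t'(u)=F_\pm(\mathbf Z_u)$ while $t<0$, and $t'(u)=1$ afterward. We use the skew-product decomposition \cite{RY}. Conditionally on the process $(\rho,\mathbf x')$, the angle $\alpha_u-\alpha_0$ is a centered Gaussian process with independent increments and variance $2\int_0^u\rho^{-2}$.

If $\mathbf Z$ does not meet $\bar B_R$ before $u_3$, the sign has no effect. Otherwise, let $u_1$ and $u_2$ be its first and last visits to $\bar B_R$ before $u_3$. This alternative and these times are determined by $(\rho,\mathbf x')$. Put
\[
G_1=\alpha_{u_1}-\alpha_0,\qquad G_2=\alpha_{u_3}-\alpha_{u_2}.
\]
Given $(\rho,\mathbf x')$, these are independent Gaussian variables, with variances $V_1$ and $V_2$, say. Let $\mathcal G$ be generated by $(\rho,\mathbf x')$, by the increments of $\alpha$ on $[u_1,u_2]$, and by $G_1+G_2$.

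The exit point is $\mathcal G$-measurable. By \eqref{eq:pm}, there is a $\mathcal G$-measurable $2\pi$-periodic function $\Psi$ such that the physical exit time is $\Psi(\lambda G_1)$ for $F_+$ and $\Psi(\lambda G_1+\pi)$ for $F_-$. Given $\mathcal G$, the variable $G_1$ is Gaussian with variance
\[
V=\frac{V_1V_2}{V_1+V_2}\ge\frac{\min(u_1,u_3-u_2)}{9R^2},
\]
because $\rho\le3R$. The Fourier series of the wrapped normal density shows that the conditional law of $\lambda G_1$ modulo $2\pi$ is within $Ce^{-\lambda^2V/2}$ of the uniform law in total variation. The uniform law is invariant under a shift by $\pi$. Hence, on the event $\min(u_1,u_3-u_2)\ge1/\lambda$, the two conditional exit laws differ by at most $Ce^{-c\lambda}$.

The path $\mathbf Z$ moves a distance of at least $R$ in each of the intervals $[0,u_1]$ and $[u_2,u_3]$. So if one of them is shorter than $1/\lambda$, then either $u_3>\lambda$, or $\mathbf Z$ moves a distance $R$ during some subinterval of $[0,\lambda]$ of length at most $1/\lambda$. These events have total probability at most $C(1+\lambda^2)e^{-c\lambda}$. Decreasing $c$ proves the claim.

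\emph{Step 2: all excursions.} Let $T\le\lambda$. We run the two agents together between excursions, and use a maximal coupling of their exit points and times at each excursion. Their visible paths agree unless one of these couplings fails. After each excursion, the agent must travel from $\partial B_{3R}$ to $\bar B_{2R}$. With conditional probability at least $1/2$, this takes longer than a fixed positive time. Thus the expected number of excursions that begin before time $\ell$ is at most $C(1+T)$. The probability of a failure is at most $C(1+\lambda)e^{-c\lambda}$.

\emph{Step 3: long coverage phases.} Let $\lambda<T\le\infty$. By \eqref{eq:decay}, replacing $T$ by $\lambda$ changes the law of $\mathbf X(-\ell)$ by at most $Ce^{-\gamma\lambda}$, for either sign. By the Markov property, the same bound holds for the visible path. Step 2 now applies.
\end{proof}

Combining the results above, we obtain the optimal rate.

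\begin{theorem}\label{thm:minimax}
Let $\partial\Omega$ be smooth, $s>0$, and $N\ge2$.
\begin{enumerate}
\item There is an estimator $\hat F$, using the counts \eqref{eq:counts} in at most $C\sqrt N$ cells and no knowledge of $\nu$ or $T$, such that
\[
\mathbb E\|\hat F-\bar F\|\le C(\log N)^{-s}
\]
in every scenario with $F\in\mathcal F^s$.
\item Suppose that $n\ge2$ and $\Omega\setminus\bar O\ne\emptyset$. For every $T\in[2\ell,\infty]$ and every estimator $\hat F$ based on the $N$ visible paths,
\[
\sup_{F\in\mathcal F^s,\ \nu}\mathbb E\|\hat F-\bar F\|\ge c(\log N)^{-s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Fix an open cube $Q\subset O$ and divide it into $\lceil N^{1/(2n)}\rceil^n$ congruent cubes $\omega$. Define the histogram
\[
\hat y(\mathbf x,t)=\sum_\omega y_\omega(t)\,\mathbf 1_\omega(\mathbf x)/|\omega| .
\]
Let $\sigma=\min(s,1)$. By Lemma \ref{lem:v} and the boundedness of the heat semigroup on $H^\sigma$, we have $\|y(t)\|_{H^\sigma}\le C$ on $J$. At each time, the squared bias of $\hat y$ in $L^2(Q)$ is therefore at most $CN^{-\sigma/n}$. Its integrated variance is at most $1/(N|\omega|)\le CN^{-1/2}$. With $\beta=\min(1/2,\sigma/n)$, we obtain
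\[
\mathbb E\|\hat y-y\|^2_{L^2(Q\times J)}\le CN^{-\beta}.
\]

Choose a sequence of scenarios with fields in $\mathcal F^s$ whose mean records are dense in $L^2(Q\times J)$ among all such records. Select the first one whose distance from $\hat y$ is within $1/N$ of the infimum, and let $\hat F$ be its normalized field. Its record is within $2\|\hat y-y\|_{L^2(Q\times J)}+1/N$ of the true one. By Chebyshev's inequality, this distance is at most $3N^{-\beta/4}$ outside an event of probability $CN^{-\beta/2}$. We apply Theorem \ref{thm:log} with $Q$ in place of $O$, and use the boundedness of $\|\hat F-\bar F\|$ on the exceptional event.

2) Take the two scenarios of Lemma \ref{lem:tv} with $\lambda=\lceil C'\log N\rceil$. For large $C'$, the laws of the $N$ visible paths differ by at most $CNe^{-c\lambda}\le1/2$ in total variation. Le Cam's two-point inequality gives
\[
\mathbb E_+\|\hat F-\bar F_+\|+\mathbb E_-\|\hat F-\bar F_-\|\ge\tfrac12\|\bar F_+-\bar F_-\|,
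\]
and the result follows from \eqref{eq:sep}.
\end{proof}

\begin{remark}
The case $T=\infty$ of part 2 covers the method of \cite{EAB} under its most favorable assumption. Under the hypotheses of part 2, the exponent in Theorem \ref{thm:log} is also sharp. Indeed, the mean records of $F_\pm$ are bounded and differ by at most $Ce^{-c\lambda}$ in $L^1$, and hence in $L^2$ with a smaller $c$. For $n=1$, we have proved only the upper bounds.
\end{remark}

\section{EXAMPLES}

We give two examples which show that, when $\nu$ is unknown, the mean record must include times on both sides of the switch.

In case 1, the observer records only the dispersion phase. Take any scenario with $T<\infty$ and $\nu\ne\mu_F$, and let $F^*=y(0)$. This field is bounded above and away from zero, and it differs from $\bar F$ because $v$ is not constant. A swarm in equilibrium for $F^*$ has the same density as the original swarm for all $t\ge0$. For instance, on $\Omega=(0,1)$ with $F=1$ and initial density $1+\frac12\cos\pi x$, we find
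\[
F^*(x)=1+\tfrac12e^{-\pi^2T}\cos\pi x .
\]
The method of \cite{EAB} returns $F^*$ even from noiseless data. Before the switch, however, the first record is $1+\frac12e^{-\pi^2(T+t)}\cos\pi x$ and the second is constant in time, so the two scenarios can be told apart.

In case 2, the observer records only the coverage phase. Suppose that $\Omega\setminus\bar O\ne\emptyset$, and take two different fields that agree in $O$ and have the same integral. If both swarms are released in equilibrium, their mean densities agree in $O$ for all $t<0$.

\section{CONCLUSIONS}

We have shown that a diffusive swarm can map a field without converging to it. The dispersion phase supplies a global snapshot, the coverage phase supplies a local history, and together they determine any normalized measurable field that is bounded above and away from zero. On smooth domains in dimension two or higher with an unobserved ball, the minimax error over an $H^s$ ball is of order $(\log N)^{-s}$, with constants that are uniform over all coverage times $T\ge2\ell$.

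Several questions remain. Our estimator is defined by minimum distance, and we have not given an efficient algorithm or numerical tests. The stability results assume a smooth boundary, and it would be useful to extend them to all convex domains. We also do not know whether the rate $(\log N)^{-s}$ is optimal in one dimension when both phases are recorded.

\begin{thebibliography}{99}

\bibitem{AE} G. Alessandrini and L. Escauriaza. Null-controllability of one-dimensional parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, 14, 2008.

\bibitem{BP} C. Bardos and K. D. Phung. Observation estimate for kinetic transport equations by diffusion approximation. \emph{C. R. Math. Acad. Sci. Paris}, 355, 2017.

\bibitem{BGL} A. Benabdallah, P. Gaitan, and J. Le Rousseau. Stability of discontinuous diffusion coefficients and initial conditions in an inverse problem for the heat equation. \emph{SIAM J. Control Optim.}, 46, 2007.

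\bibitem{BK} A. L. Bukhgeim and M. V. Klibanov. Global uniqueness of a class of multidimensional inverse problems. \emph{Soviet Math. Dokl.}, 24, 1981.

\bibitem{EAB} K. Elamvazhuthi, C. Adams, and S. Berman. Coverage and field estimation on bounded domains by diffusive swarms. In \emph{IEEE Conference on Decision and Control}, 2016.

\bibitem{FK} A. Feizmohammadi and K. Krupchyk. Inverse spectral problems with sparse data and applications to passive imaging on manifolds. arXiv:2507.22723.

\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero, and J.-P. Puel. Null controllability of the heat equation with boundary Fourier conditions: the linear case. \emph{ESAIM Control Optim. Calc. Var.}, 12, 2006.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov. \emph{Controllability of Evolution Equations}. Seoul National University, 1996.

\bibitem{GS} P. Gyrya and L. Saloff-Coste. Neumann and Dirichlet heat kernels in inner uniform domains. \emph{Ast\'erisque}, 336, 2011.

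\bibitem{IY98} O. Yu. Imanuvilov and M. Yamamoto. Lipschitz stability in inverse parabolic problems by the Carleman estimate. \emph{Inverse Problems}, 14, 1998.

\bibitem{IY22} O. Yu. Imanuvilov and M. Yamamoto. Inverse parabolic problems by Carleman estimates with data taken initial or final time moment of observation. arXiv:2211.11930.

\bibitem{Kl} M. V. Klibanov. Stability estimates for some parabolic inverse problems with the final overdetermination via a new Carleman estimate. arXiv:2301.09735.

\bibitem{LL} J. Le Rousseau and G. Lebeau. On Carleman estimates for elliptic and parabolic operators. Applications to unique continuation and control of parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, 18, 2012.

\bibitem{LW} Y. Liu and H. Wu. Recovery of the initial state and coefficients from a single passive heat trace. arXiv:2612.40573.

\bibitem{Ma} N. Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems}, 17, 2001.

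\bibitem{MHA} A. R. Mesquita, J. P. Hespanha, and K. \AA str\"om. Optimotaxis: a stochastic multi-agent optimization procedure with point measurements. In \emph{Hybrid Systems: Computation and Control}, 2008.

\bibitem{Mi} L. Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14, 2010.

\bibitem{Ni} R. Nickl. Consistent inference for diffusions from low frequency measurements. arXiv:2210.13008.

\bibitem{NS} R. Nickl and F. Seizilles. Inferring diffusivity from killed diffusion. arXiv:2503.14978.

\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{St} K.-T. Sturm. Analysis on local Dirichlet spaces III. The parabolic Harnack inequality. \emph{J. Math. Pures Appl.}, 75, 1996.

\bibitem{Ta} D. Tataru. Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem. \emph{Comm. Partial Differential Equations}, 20, 1995.

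\bibitem{YZ} M. Yamamoto and J. Zou. Simultaneous reconstruction of the initial temperature and heat radiative coefficient. \emph{Inverse Problems}, 17, 2001.

\end{thebibliography}

\end{document}
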